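# The Mehrotra–Sun Algorithm for Convex Quadratic Programming Converges from Every Interior Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of centers of Mehrotra and Sun maximizes a concave quadratic function over a bounded polytope with $m$ inequalities and nonempty interior. It alternates a Newton step of local length $\epsilon$ with an increase of the objective level by a fraction $\alpha/\sqrt m$ of the objective slack. Its analysis assumes a start very near an analytic center. We show that, in exact arithmetic, the unchanged algorithm converges from every interior start if $\epsilon\le 1/2$ and $(1+\epsilon/\sqrt m)(1-\alpha/\sqrt m)>1$. It can fail if this product is less than one. With the original parameters, the gap falls by a factor $G$ within $O(\sqrt m\ln(\Lambda G))+C(m)$ iterations, where $\Lambda$ measures the asymmetry of the start. The term $C(m)$ is independent of the data and of the start. We do not bound it from above, but we show that it must be $\Omega(m^{3/4})$ for even $m$. For large $m$, one convex quadratic constraint can destroy convergence.

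**Key Words:** analytic center, convex quadratic programming, global convergence, method of centers, potential function.

## 1. Introduction

Our subject is the problem

$$(QP)\qquad \text{maximize } q(x)=\tfrac12x^TQx+c^Tx\quad\text{over } P=\{x\in \mathbb R^n\mid s_i(x)\equiv a_i^Tx-b_i\ge0,\ i=1,\dots,m\}.$$

The data are real and $Q$ is symmetric negative semidefinite. We assume that $P$ is bounded and contains a point at which all slacks are positive. Hence $m>n\ge1$. No nondegeneracy is assumed. Let $z^*$ be the optimal value and put

$$P_z=\{x\in P\mid q(x)\ge z\},\qquad F(x,z)=m\ln(q(x)-z)+\sum_{i=1}^m\ln s_i(x).$$

A pair $(x,z)$ is called *interior* if all these logarithms are defined. The maximizer of $F(\cdot,z)$ is the analytic center of $P_z$.

Mehrotra and Sun [6] solve (QP) by a method of centers in the line of Huard [3], Renegar [11] and Vaidya [14]. Each iteration takes one Newton step on $F(\cdot,z)$ and then raises $z$. They obtain an $O(\sqrt mL)$ iteration bound for input length $L$, provided that $F(x^0,z^0)$ is within $.003$ of the maximum of $F(\cdot,z^0)$. A separate algorithm supplies such a start.

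Two features make their iteration well defined far from any center. The Newton step has a fixed length in the local norm, so it cannot leave $P_z$. The new level is computed from the objective value of the iterate, so it cannot cut the iterate off. This suggests a question that we have not seen raised: *does the algorithm need its initial center?*

The usual potential argument does not decide this. Far from the center a Newton step is only guaranteed to gain a constant in $F$, while each change of level loses an amount of order $\sqrt m$. The established treatments of an uncentered start therefore change the algorithm. One may freeze the parameter until centrality is restored, as den Hertog, Roos and Terlaky [2] and Permenter [9] do. One may also follow an auxiliary path first, as Nesterov and Nemirovskii [8] do. In terms of

$$\Lambda=\max_{x\in P_{z^0}}\max\Big\{\frac{s_1(x)}{s_1(x^0)},\dots,\frac{s_m(x)}{s_m(x^0)},\frac{q(x)-z^0}{q(x^0)-z^0}\Big\},\tag{1.1}$$

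the standard bound for damped Newton centering is $O(m\ln\Lambda)$ steps. The bound for the auxiliary path is $O(\sqrt m\ln(m\Lambda))$.

The closest results for an iteration that never waits to recenter concern affine scaling. Its global convergence on degenerate problems was proved by Tsuchiya [13] for linear programs, and by Sun [12] and Monteiro and Tsuchiya [7] for quadratic programs. These theorems give no iteration bound that is uniform in the data.

We prove that the initial center is not needed for convergence, and we locate the exact threshold on the parameters, apart from the borderline value. With the parameters of [6], the iteration bound has the same $\sqrt m$ dependence on $\ln\Lambda$ and on the accuracy as the two-stage method, plus a term that depends on $m$ alone. We do not estimate this term from above, so we claim neither a polynomial bound from an arbitrary start nor a new running time for (QP).

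The proof passes to limits of rescaled problems and shows that every limit in which the iteration can persist splits into independent blocks. On these blocks we use Tsuchiya's idea [13] of a local version of Karmarkar's potential [5]. Grouping slacks by scale recalls the layers of Vavasis and Ye [15]. The passage from invariant measures to uniform bounds is standard in ergodic optimization [4].

Section 2 records properties of the Newton direction. Section 3 states the algorithm and derives the convergence theorem from two lemmas, which are proved in Section 4. Section 5 shows three ways in which the theorem cannot be improved.

## 2. Newton Directions and the Potential Function

Write $Q=-R^TR$ with $R$ an $n\times n$ matrix, and let $A$ have rows $a_i^T$. Fix an interior pair $(x,z)$ and put $s_i=s_i(x)$ and $r=q(x)-z$. For a direction $d$ define

$$Md=(v,v_0,\xi),\qquad v_i=\frac{a_i^Td}{s_i},\quad v_0=\frac{\nabla q(x)^Td}{r},\quad \xi=\frac{Rd}{\sqrt r}.$$

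Then

$$s_i(x+d)=(1+v_i)s_i,\qquad q(x+d)-z=(1+v_0-\tfrac12\|\xi\|^2)\,r,\tag{2.1}$$

and the local norm is given by

$$\|d\|_{x,z}^2\equiv-d^T\nabla^2F(x,z)\,d=\|v\|^2+mv_0^2+m\|\xi\|^2.\tag{2.2}$$

Let $p=-\nabla^2F^{-1}\nabla F$ be the Newton direction, and set

$$\lambda=\|p\|_{x,z},\qquad u_i=\frac{a_i^Tp}{s_i},\quad u_0=\frac{\nabla q(x)^Tp}{r},\qquad y_i=1-u_i,\quad t=1-u_0.$$

The Newton equation says that for every $d$,

$$\sum_{i=1}^m y_i\frac{a_i^Td}{s_i}+\frac{mt}{r}\nabla q(x)^Td=\frac mr(Rp)^TRd.\tag{2.3}$$

**Lemma 2.1** We have $\|y\|^2+mt^2+\frac mr\|Rp\|^2=2m-\lambda^2$. Moreover $\lambda\le\sqrt{2m}$ and $-.21\le t\le1.21$.

**Proof:** Taking $d=p$ in (2.3) gives $\lambda^2=\sum_{i\ge1}u_i+mu_0$. The identity and the bound on $\lambda$ follow from this and (2.2). The same equation gives $mt(t-1)\le\sum_{i\ge1}u_i(1-u_i)\le m/4$, so $|t-\frac12|\le1/\sqrt2$. (Q.E.D.)

Throughout the paper $0<\epsilon\le\frac12$ and $0<\alpha<\sqrt m$. We write

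$$\sigma=\frac{\epsilon}{\sqrt m},\qquad\theta=\frac{\alpha}{\sqrt m},\qquad\gamma=\ln\big[(1+\sigma)(1-\theta)\big].$$

Since $m\ge2$, we have $\sigma\le1/(2\sqrt2)$.

**Lemma 2.2** If $\|d\|_{x,z}\le\epsilon$, then $s_i(x+d)\ge s_i/2$ for all $i$, and $r/2\le q(x+d)-z\le(1+\sigma)r$.

**Proof:** In (2.1) we have $|v_i|\le\frac12$, $|v_0|\le\sigma$ and $\|\xi\|\le\sigma$. Also $1-\sigma-\sigma^2/2>\frac12$. (Q.E.D.)

## 3. Convergence of the Basic Algorithm

The following is Algorithm 3.2 of [6] without its condition on the start. The values used in [6] are $\epsilon=.03$ and $\alpha=.001$.

**Algorithm 3.1**

Input: any interior pair $(x^0,z^0)$.

For $k=0,1,\dots$ **do**:

- Compute $p$ and $\lambda$ at $(x^k,z^k)$.
- Set $x^{k+1}\leftarrow x^k+\tau p$ with $\tau=\epsilon/\lambda$. If $p=0$, set $x^{k+1}\leftarrow x^k$.
- Set $z^{k+1}\leftarrow z^k+\theta\,(q(x^{k+1})-z^k)$.

By Lemma 2.2 all the pairs $(x^k,z^k)$ are interior.

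**Theorem 3.2** Suppose that $0<\epsilon\le\frac12$ and $\gamma>0$. There is a number $C$, depending only on $m$, $\epsilon$ and $\alpha$, such that for every (QP) with $m$ constraints, every interior start and every $k$,

$$k\le\frac{20}{\gamma}\ln\Lambda+\frac{81\sigma^2}{\theta\gamma^2}\,\ln\frac{z^*-z^0}{z^*-z^k}+C.\tag{3.1}$$

In particular, $z^k$ and $q(x^k)$ converge to $z^*$ at a geometric rate.

If $\alpha\le\epsilon/2$, then $\gamma\ge.3\sigma$. The two coefficients in (3.1) are then at most $67\sqrt m/\epsilon$ and $900\sqrt m/\alpha$.

Consider integer data of input length $L$, with $z^*-z^0\le2^{O(L)}$ as in [6]. If the initial slacks and $q(x^0)-z^0$ are at least $2^{-O(L)}$, then $\ln\Lambda=O(L)$. With the original parameters the gap therefore reaches any prescribed level $2^{-O(L)}$ in $O(\sqrt mL)+C(m)$ iterations.

Two lemmas give the theorem. We attach a subscript $k$ to quantities evaluated at $(x^k,z^k)$, or drop the subscript and mark the next iterate by a superscript $+$. Let $[t]_+=\max(t,0)$. The first lemma says that a full iteration increases $F$ unless $t$ is appreciably positive.

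**Lemma 3.3** $F(x^+,z^+)-F(x,z)\ge m\big(\gamma-\tfrac32\sigma[t]_+\big)$.

The second lemma limits how long $t$ can stay positive. Fix an optimal solution $x^*$ and put

$$\kappa=\frac{r}{z^*-z}\in(0,1],\qquad\Phi=\max\Big\{1,\frac{s_1(x^*)}{s_1},\dots,\frac{s_m(x^*)}{s_m}\Big\}.$$

**Lemma 3.4** For every $\rho>0$ there is $C'=C'(m,\epsilon,\alpha,\rho)$ such that every run of Algorithm 3.1 satisfies, for all $k$,

$$\frac\sigma2\sum_{j<k}\big([t_j]_+-3\sqrt{\kappa_j}\big)\le\ln\Phi_0+\rho k+C'.$$

**Proof of Theorem 3.2** Since $x^k$ and $x^*$ lie in $P_{z^0}$, we have $F(x^k,z^k)-F(x^0,z^0)\le2m\ln\Lambda$ and $\Phi_0\le\Lambda$. Sum Lemma 3.3 and apply Lemma 3.4 with $\rho=\gamma/12$. This gives

$$\gamma k\le5\ln\Lambda+\frac{9\sigma}{2}\sum_{j<k}\sqrt{\kappa_j}+\frac{\gamma k}{4}+3C'.$$

Now $\frac92\sigma\sqrt\kappa\le\frac\gamma2+\frac{81\sigma^2}{8\gamma}\kappa$. By Lemma 2.2, $z^*-z^+\le(1-\theta\kappa/2)(z^*-z)$, so

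$$\sum_{j<k}\kappa_j\le\frac2\theta\ln\frac{z^*-z^0}{z^*-z^k}.$$

Substitution gives (3.1) with $C=12C'/\gamma$. (Q.E.D.)

## 4. Analysis

A lemma that was stated in Section 3 carries its earlier number in brackets.

**Lemma 4.1 [Lemma 3.3]** $F(x^+,z^+)-F(x,z)\ge m\big(\gamma-\tfrac32\sigma[t]_+\big)$.

**Proof:** The change of level adds $m\ln(1-\theta)$ to $F$. So we must show that $G=F(x^+,z)-F(x,z)$ is at least $m\ln(1+\sigma)-\frac32m\sigma[t]_+$. This is clear if $p=0$, because then $t=1$.

Otherwise let $M(x^+-x)=(\delta,\delta_0,\zeta)$ and $N=\|\delta\|^2+m\|\zeta\|^2=m(\sigma^2-\delta_0^2)$. The function $\psi(v)=v-\ln(1+v)$ is at most $v^2$ for $|v|\le\frac12$. By Lemma 2.2,

$$\ln(1+\delta_0-\tfrac12\|\zeta\|^2)\ge\ln(1+\delta_0)-\|\zeta\|^2.$$

Since $\sum_{i\ge1}\delta_i+m\delta_0=\epsilon\lambda$, we obtain $G\ge\epsilon\lambda-m\psi(\delta_0)-N$.

If $u_0\le0$, then $t\ge1$ and $G\ge-m\sigma^2\ge-m\sigma/2$, which suffices. If $u_0>0$, then $0<\delta_0\le\sigma$ and $\epsilon\lambda=u_0m\sigma^2/\delta_0$. Also $\sigma^2/\delta_0-\sigma\ge\sigma-\delta_0\ge\sigma^2-\delta_0^2$. Therefore

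$$G\ge(1-[t]_+)(m\sigma+N)-m\psi(\sigma)-N=m\ln(1+\sigma)-[t]_+(m\sigma+N).$$

Finally, $N\le m\sigma/2$. (Q.E.D.)

The next two lemmas are elementary inequalities. The first uses the estimate of Cartwright and Field [1] for the geometric mean, whose short proof we include.

**Lemma 4.2** Let $u\in\mathbb R^K$, $y_i=1-u_i$, $\tau>0$ and $\tau\|u\|\le\frac12$. If $\max u_i\ge1$ and $\sum y_i>0$, then

$$\prod_{i=1}^K(1+\tau u_i)^{1/K}>1+\tau-\tau\frac{\sum y_i^2}{\sum y_i}.$$

**Proof:** Let $\bar u$ and $V$ be the mean and the variance of the $u_i$. Since $\bar u<1\le\max u_i$, we have $V>0$, $K\ge2$ and $\tau\le\frac12$. Also $|\tau\bar u|<\frac12$, so $0<\tau(1-\bar u)<1$. With $\mu=1+\tau\bar u$, the right side equals $\mu-\tau V/(1-\bar u)$, which is less than $\mu-\tau^2V$.

Apply $\ln(1+v)\ge v-v^2/(2\min(1,1+v))$ to $v=\tau(u_i-\bar u)/\mu$ and average over $i$. As $\mu$ and all $1+\tau u_i$ are at least $\frac12$, the left side is at least $\mu\exp(-\tau^2V/\mu)\ge\mu-\tau^2V$. (Q.E.D.)

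**Lemma 4.3** Let $0<\omega\le3$. For vectors $\xi,\eta$ put $S_1=(\omega\xi-\eta)^T\xi$ and $S_2=(\omega\xi-\eta)^T\eta$, and suppose $S_2\ge0$. Then $\omega S_1\ge S_2$. If $\mu=S_2/S_1$, with $\mu=0$ when $S_2=0$, then for $0<\tau\le\frac12$,

$$\|(1+\tau)\xi-\tau\eta\|\le(1+\tau-\tau\mu)\|\xi\|.$$

**Proof:** We have $\omega S_1-S_2=\|\omega\xi-\eta\|^2$, so $0\le\mu\le\omega$. Since $(\omega\xi-\eta)^T(\eta-\mu\xi)=0$, the point $\eta$ lies on the sphere with diameter $[\mu\xi,\omega\xi]$. Thus $(1+\tau)\xi-\tau\eta$ lies on the sphere with diameter $[(1+\tau-\tau\omega)\xi,\,(1+\tau-\tau\mu)\xi]$. Both coefficients are nonnegative and the second is the larger. (Q.E.D.)

### Limits of runs

Fix $m$, $n$, $\epsilon$ and $\alpha$. In a *generalized program* we allow $P$ to be unbounded and require only that $Ad=0$, $Rd=0$, $c^Td=0$ imply $d=0$. Then $M$ is injective, and Section 2 still applies. A *generalized run* is a run of Algorithm 3.1 on such a program, except that any step of local length at most $\epsilon$ is allowed when $p=0$. The program is called *free* if $\ker A\cap\ker R\ne\{0\}$.

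Let $E$ be the range of $M$. It has the following properties.

- Every $n$-dimensional subspace $E$ of $\mathbb R^m\times\mathbb R\times\mathbb R^n$ occurs. Take $E$ itself as the space of variables, with constraints $v_i\ge-1$, objective $v_0-\frac12\|\xi\|^2$, current point $0$ and level $-1$.
- By (2.1), $E$ determines the program and the pair $(x,z)$, up to an affine change of variables and positive rescalings of the slacks and of $q-z$. A quantity that these operations leave unchanged is thus a function of $E$.
- The program is free exactly when $(0,1,0)\in E$.
- $Mp$ is the projection of $(\mathbf 1,1,0)$ onto $E$ in the inner product (2.2). So $Mp$, $\lambda$ and $t$ are continuous in $E$.

To an iteration of a run on (QP) we attach the *record* $(E,\Delta,w,\phi,\kappa)$, where

$$\Delta=M(x^+-x)=(\delta,\delta_0,\zeta),\qquad w_i=\frac{s_i(x^*)}{\Phi s_i},\qquad\phi=\frac1\Phi.$$

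The vector $\Delta$ lies in $E$, has length at most $\epsilon$ in the norm (2.2), and satisfies $\lambda\Delta=\epsilon Mp$. Also $\max(\phi,w_1,\dots,w_m)=1$. The ratios $\ell=r^+/r$ and $\beta=\Phi^+/\Phi$ are positive continuous functions of the record:

$$\ell=(1-\theta)(1+\delta_0-\tfrac12\|\zeta\|^2),\qquad\beta=\max\Big\{\phi,\ \max_i\frac{w_i}{1+\delta_i}\Big\}.$$

Consecutive records satisfy

$$E^+=\Big\{\Big(\Big(\frac{v_i}{1+\delta_i}\Big)_{i\ge1},\ \frac{v_0-\zeta^T\xi}{\ell},\ \frac{\xi}{\sqrt\ell}\Big)\ \Big|\ (v,v_0,\xi)\in E\Big\},\tag{4.1}$$

$$\phi^+=\frac\phi\beta,\qquad w_i^+=\frac{w_i}{\beta(1+\delta_i)},\qquad\kappa^+\Big(1-\frac{\theta\ell\kappa}{1-\theta}\Big)=\ell\kappa.\tag{4.2}$$

Records lie in a compact set, because the Grassmannian is compact. Let $\Omega$ be the closure, in the product topology, of the set of record sequences of all runs on all problems (QP) with the given $m$ and $n$. It is a compact metrizable space, and the shift maps it into itself. All the relations above are closed conditions, so they hold on $\Omega$.

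**Lemma 4.4** In every element of $\Omega$, the $E_k$ and $\Delta_k$ are those of a generalized run. If its program is not free, one of the following holds.

(a) For all $k$ we have $\phi_k>0$ and $\kappa_k>0$, and $z^k+r_k/\kappa_k$ does not depend on $k$.

(b) For all $k$ we have $\phi_k=0$. There is a direction $d^*$ with $Rd^*=0$ and $c^Td^*\ge0$ such that $a_i^Td^*=w_is_i$ for all $i$ at iteration $0$.

**Proof:** The first assertion follows from (4.1) and $\lambda\Delta=\epsilon Mp$, starting with the program defined by $E_0$.

For the second, approximate the initial record by records of actual runs. In each of these,

$$M(x^*-x)=(\Phi w-\mathbf 1,v_0,\xi)\in E,\qquad v_0-\tfrac12\|\xi\|^2=\frac1\kappa-1\ge0.$$

If $v_0/\Phi$ were unbounded, division by $v_0$ would give $(0,1,0)\in E_0$ in the limit, and the program would be free. So $v_0/\Phi$ is bounded.

If $\phi_0>0$, then $v_0$ is bounded, so $\kappa_0>0$, and (a) follows from (4.2). If $\phi_0=0$, divide by $\Phi$. Along a subsequence we obtain a vector $(w,v_0',0)\in E_0$ with $v_0'\ge0$, which gives (b). (Q.E.D.)

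Fix an ergodic shift-invariant probability measure on $\Omega$. We use two classical theorems [16]. Both statements below hold for almost every element of $\Omega$.

- By Birkhoff's theorem, the time average $\langle f\rangle$ of a bounded Borel function $f$ of the record exists and equals its integral.
- By Poincaré's theorem, the values of a real Borel function of the record form a *recurrent* sequence. This means that each term is a cluster point of the sequence.

Only countably many functions are used below, all of them semialgebraic or continuous. We may therefore fix one element of $\Omega$ for which both statements hold for all of them. We call it the *typical run*.

By Birkhoff's theorem the *exponents*

$$\chi_i=\lim_k\frac{\ln s_i(x^k)}{k},\qquad\chi=\lim_k\frac{\ln r_k}{k}$$

exist. A recurrent monotone sequence is constant, and a positive recurrent sequence can have no exponent other than zero. Thus (4.2) gives

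$$\langle\ln\beta\rangle=0\ \text{ if }\phi>0,\qquad\langle\ln\beta\rangle=-\chi_i\ \text{ if }w_i>0.\tag{4.3}$$

### Blocks of the typical run

Let the set $I$ index a basis of the rows of $A$. For $i\in I$, let $d_i$ minimize $\|Rd\|$ subject to $a_i^Td=1$ and $a_j^Td=0$ for $j\in I\setminus\{i\}$. Then $Rd_i$ is orthogonal to $R(\ker A)$.

If the program is not free, $q$ has a unique maximizer $\bar x$ on the flat $\{x\mid s_i(x)=0,\ i\in I\}$. This point need not be feasible. With $\bar z=q(\bar x)$ and $h_i=-\nabla q(\bar x)^Td_i$, we have

$$q(x)=\bar z-h(x)-\tfrac12\|R(x-\bar x)\|^2,\qquad h(x)=\sum_{i\in I}h_is_i(x).\tag{4.4}$$

Form a graph on $\{1,\dots,m\}$ as follows.

- Join $j$ to $i\in I$ if $a_j^Td_i\ne0$.
- Join to one another all $i\in I$ with $Rd_i\ne0$.
- If the program is not free, join to one another all $i\in I$ with $h_i\ne0$.

The connected components are called *blocks*. Let $J$ be the block containing the indices of the second rule, and $B$ the block containing those of the third. Each is empty if there are no such indices.

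**Lemma 4.5** In the typical run, the slacks of a block $D$ have a common exponent $\chi_D$. If the program is not free, then the following also hold.

(a) Either $z^k\to\bar z$ and $\chi<0$, or $z^k\to\infty$ and $\chi>0$.

(b) $B$ and $J$ are disjoint.

(c) If $\chi_D\ne0$, then $s_j(\bar x)=0$ for all $j\in D$. This applies to $B$ and to $J$.

(d) Each of the following is recurrent, provided that its block is nonempty:

$$\Psi_B=\frac{h(x)}{\prod_{i\in B}s_i^{1/|B|}},\qquad\Psi_J=\frac{\|R(x-\bar x)\|}{\prod_{i\in J}s_i^{1/|J|}}.$$

**Proof:** Whenever they are defined, the following are functions of $E$:

$$\frac{(a_j^Td_i)s_i}{s_j},\quad\frac{\|Rd_i\|s_i}{\sqrt r},\quad\frac{h_is_i}{r},\quad\frac{s_j(\bar x)}{s_j},\quad\frac{\|R(x-\bar x)\|}{\sqrt r},\quad\frac{z-\bar z}{r}.\tag{4.5}$$

Multiplying along paths of the graph shows that the ratio of two slacks in one block is a constant times a function of $E$. The same holds for $s_i/\sqrt r$ with $i\in J$ and for $s_i/r$ with $i\in B$, and therefore for $\Psi_B$ and $\Psi_J$. This proves the first assertion and (d). It also gives $\chi_B=\chi$ and $\chi_J=\chi/2$.

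By Birkhoff's theorem there is an integer $N$ such that $|z^k-\bar z|\le Nr_k$ on a set of iterations of positive density. At these iterations $z^+-z\ge\theta r/2\ge\theta|z-\bar z|/(2N)$.

If $z^k<\bar z$ for all $k$, then $\bar z-z^k$ decays exponentially. So does $r_k\le2(\bar z-z^k)/\theta$, and $\chi<0$. Otherwise $z^k-\bar z$ is eventually positive and grows exponentially. Since $r_k\ge(z^k-\bar z)/N$ infinitely often, $\chi>0$. This proves (a).

Part (b) follows because $\chi\ne\chi/2$. Part (c) follows from the recurrence of $s_j(\bar x)/s_j$. (Q.E.D.)

For a block $D$ and a direction $d$, put $d^D=\sum_{i\in I\cap D}(a_i^Td)\,d_i$. Since $d-\sum_Dd^D\in\ker A$, the number $a_j^Td^D$ equals $a_j^Td$ for $j\in D$ and is zero for $j\notin D$. Moreover $Rd^D=0$ unless $D=J$, and $(Rd)^TRd^D=\|Rd^D\|^2$ for every $D$.

If the program is not free, the Newton equation therefore splits. For every $d$,

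$$\sum_{i\in D}y_i\frac{a_i^Td}{s_i}=0\qquad(D\ne B,J),\tag{4.6}$$

$$\sum_{i\in B}y_i\frac{a_i^Td}{s_i}=\frac{mt}{r}\sum_{i\in I}h_i\,a_i^Td,\tag{4.7}$$

$$\sum_{i\in J}y_i\frac{a_i^Td}{s_i}=\frac mr\big(tR(x-\bar x)+Rp\big)^TRd.\tag{4.8}$$

The first two equations are (2.3) applied to $d^D$ and $d^B$. The third is what remains when they are subtracted from (2.3).

Put $\xi=\sqrt{m/r}\,R(x-\bar x)$ and $\eta=\sqrt{m/r}\,R(x-\bar x-p)$. Take $d=x-\bar x$ and $d=x-\bar x-p$ in (4.8). By Lemma 4.5(c),

$$\sum_{i\in J}y_i=\big((1+t)\xi-\eta\big)^T\xi,\qquad\sum_{i\in J}y_i^2=\big((1+t)\xi-\eta\big)^T\eta.\tag{4.9}$$

By Lemma 2.1, Lemma 4.3 applies to (4.9) with $\omega=1+t$. Write $h=h(x)$ and $h'=\sum_{i\in I} h_ia_i^Tp$. The same two directions in (4.7) give

$$\sum_{i\in B}y_i=\frac{mt}{r}h,\qquad\sum_{i\in B}y_i^2=\frac{mt}{r}(h-h').\tag{4.10}$$

**Lemma 4.6** Let $\Gamma=\frac\sigma2\big([t]_+-3\sqrt\kappa\big)+\ln\beta$. In the typical run, $\langle\Gamma\rangle\le0$.

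**Proof:** We treat free programs first, and then the two alternatives of Lemma 4.4.

*Case 1: the program is free.* Taking a nonzero $d\in\ker A\cap\ker R$ in (2.3) gives $t=0$. Hence $\lambda\ge1$ and $\tau\le\frac12$. For any block $D$, taking $d=p^D$ gives $\sum_Du_i\ge\sum_Du_i^2$. Therefore

$$\sum_{i\in D}\ln(1+\tau u_i)\ge\tau(1-\tau)\sum_{i\in D}u_i^2\ge0.\tag{4.11}$$

So all $\chi_i$ are nonnegative, and $\langle\ln\beta\rangle\le0$ by (4.3).

*Case 2: alternative (a).* Here $\langle\ln\beta\rangle=0$, so it suffices to show $t\le3\sqrt\kappa$. By Lemma 2.1 we may suppose $\kappa\le\frac13$.

The levels $z^k$ are bounded, so Lemma 4.5(a) gives $z^k\to\bar z$ and $r_k\to0$. Since $\kappa_k$ is recurrent, the constant $z^k+r_k/\kappa_k$ equals $\bar z$. By (4.4),

$$h+\tfrac12\|R(x-\bar x)\|^2=r\,(1/\kappa-1)>0.$$

Put $X=(h+\|R(x-\bar x)\|^2)/r$. Then $X\ge1/\kappa-1$ and $\|R(x-\bar x)\|^2\le2rX$. Add (4.7) and (4.8) with $d=x-\bar x$. The Cauchy–Schwarz inequality and Lemma 2.1 give

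$$mtX=\sum_{i\in B\cup J}y_i-\frac mr(Rp)^TR(x-\bar x)\le\sqrt{2m}\,\sqrt{m+2mX}.$$

Thus $t\le\sqrt{2+4X}/X$. This bound decreases in $X$, so $t\le2\sqrt\kappa/(1-\kappa)\le3\sqrt\kappa$.

*Case 3: alternative (b).* Choose a block $D$ containing an index with $w_i>0$. Substitute $d^*$ into the equation among (4.6)–(4.8) that belongs to $D$. Since $\sum h_ia_i^Td^*=-c^Td^*\le0$, the right side is nonpositive unless $D=B$ and $t<0$. The numbers $a_i^Td^*$, $i\in D$, are nonnegative and not all zero. Hence at every iteration

$$\max_{i\in D}u_i\ge1,\quad\text{unless }D=B\text{ and }t<0.\tag{4.12}$$

In the exceptional case $u_0>1$. So always $\lambda\ge1$, and $\sigma/\sqrt2\le\tau\le\frac12$. Using $\sigma\le1/(2\sqrt2)$ and $t\le1.21$, we get

$$\ln(1+\tau)\ge\frac78\cdot\frac{\sigma}{\sqrt2}\ge\frac\sigma2[t]_+.\tag{4.13}$$

By (4.3) it suffices to prove $\chi_D\ge\frac\sigma2\langle[t]_+\rangle$. By (4.13) this holds if $u_i=1$ for all $i\in D$ at every iteration.

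*Suppose $D\ne B,J$.* Equation (4.6) with $d=p$, together with (4.12), gives $\sum_Du_i=\sum_Du_i^2\ge1$. Then (4.11) holds and shows $\chi_D>0$. So Lemma 4.5(c) applies, and (4.6) with $d=x-\bar x-p$ gives $\sum_Dy_i^2=0$. Thus $u_i=1$ on $D$.

*Suppose $D=J$.* We have $R(x^+-\bar x)=\sqrt{r/m}\,\big((1+\tau)\xi-\tau\eta\big)$. If $y_i=0$ on $J$, Lemma 4.3 gives $\Psi_J^+\le\Psi_J$. Otherwise both sums in (4.9) are positive, so $\xi\ne0$. Lemmas 4.3 and 4.2, with (4.12), then give $\Psi_J^+<\Psi_J$. Being monotone and recurrent, $\Psi_J$ is constant. Hence $u_i=1$ on $J$ at every iteration.

*Suppose $D=B$.* We have $h^+=h+\tau h'$, and we claim that

$$t>0\ \Rightarrow\ h'<h,\qquad\qquad t\le0\ \Rightarrow\ h\le h'<0.\tag{4.14}$$

If $t>0$, take $d=d_i$ with $h_i\ne0$ in (4.7). This shows that $y$ does not vanish on $B$, so (4.10) gives $h'<h$.

If $t<0$, (4.10) gives $h\le h'$. If $t=0$, it gives $u_i=1$ on $B$, so $h'=h$. For $t\le0$ we also have, by (4.9) and Lemma 4.3,

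$$\xi^T(\xi-\eta)=\sum_{i\in J}y_i-t\|\xi\|^2\ge0.$$

Differentiating (4.4) along $p$ now gives $h'=-ru_0-\frac rm\xi^T(\xi-\eta)\le-r$. This proves (4.14).

Assume that $h>0$ at every iteration. Then $t>0$ at every iteration. By (4.10), $\sum_By_i>0$ and

$$\frac{h^+}{h}=1+\tau-\tau\frac{\sum_By_i^2}{\sum_By_i}.$$

By (4.12) and Lemma 4.2, $\Psi_B$ is strictly decreasing. This contradicts its recurrence.

So $h\le0$ at some iteration. By (4.14), $h$ is negative at all later iterations. From then on $|h|$ never decreases, and it is multiplied by at least $1+\tau$ whenever $t>0$. Since $|h|\le\sum_{i\in I\cap B}|h_i|s_i$, inequality (4.13) gives $\chi_B\ge\frac\sigma2\langle[t]_+\rangle$. (Q.E.D.)

**Lemma 4.7 [Lemma 3.4]** For every $\rho>0$ there is $C'=C'(m,\epsilon,\alpha,\rho)$ such that every run of Algorithm 3.1 satisfies, for all $k$,

$$\frac\sigma2\sum_{j<k}\big([t_j]_+-3\sqrt{\kappa_j}\big)\le\ln\Phi_0+\rho k+C'.$$

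**Proof:** By Lemma 4.6, the continuous function $\Gamma$ has nonpositive integral with respect to every ergodic measure on $\Omega$. By ergodic decomposition, the same holds for every invariant probability measure.

Suppose that $\sum_{j<k}\Gamma_j-\rho k$ were unbounded above over all $k$ and all elements of $\Omega$. Since $\Gamma$ is bounded, there would be orbit segments with lengths tending to infinity on which the average of $\Gamma$ exceeds $\rho$. A weak limit point of the uniform measures on these segments is an invariant probability measure. It gives $\Gamma$ an integral of at least $\rho$, a contradiction.

Hence $\sum_{j<k}\Gamma_j\le\rho k+C'$ for some $C'$. We take the largest $C'$ over the finitely many $n<m$. In a run on (QP), $\sum_{j<k}\ln\beta_j=\ln(\Phi_k/\Phi_0)\ge-\ln\Phi_0$, and the lemma follows. (Q.E.D.)

## 5. Limits of the Convergence Theorem

We first show that the threshold on the parameters is exact.

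**Theorem 5.1** Let $\gamma<0$. For any (QP), let $x^0$ be a nonoptimal point with positive slacks. If $z^0<q(x^0)$ is close enough to $q(x^0)$, then $q(x^k)$ converges to a value less than $z^*$.

**Proof:** By Lemma 2.2, $r_k\le e^{\gamma k}r_0$ and $z^{k+1}-z^k\le\theta(1+\sigma)r_k$. So $z^k$ and $q(x^k)$ have a common limit, which is at most $q(x^0)+\theta(1+\sigma)r_0/(1-e^\gamma)$. (Q.E.D.)

The next two examples use the slowing of an interior method along a curved boundary. Powell [10] exploited such slowing for Karmarkar's algorithm on polygons. In both examples $x\in\mathbb R^2$ and $q(x)=x_1$. We put $H=x_2-x_1^2$ and write the Newton direction as $p=(p_1,\,2x_1p_1+p')$. Then

$$H^+=H+\tau p'-\tau^2p_1^2,\qquad r^+=(1-\theta)(r+\tau p_1).\tag{5.1}$$

**Theorem 5.2** Fix $0<\alpha<\epsilon\le\frac12$. For every large even $m$ there is a linear program with two variables and $m$ constraints, and a start with $\Lambda=O(m)$, from which Algorithm 3.1 needs $\Omega(m^{3/4})$ iterations to halve $z^*-z^0$. Consequently $C=\Omega(m^{3/4})$ in (3.1) for these $m$.

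**Proof:** Let $m=2N+2$. Take the constraint $x_2\le N^2$ and the linear constraints

$$s_j=x_2-2jx_1+j^2=H+(x_1-j)^2\ge0,\qquad j=-N,\dots,N.$$

Then $z^*=N$. Put

$$X=\ln\frac{r}{m^{3/4}},\qquad Y=\ln\frac Hm,\qquad K=\frac{2\pi r^2}{m\sqrt H}=2\pi e^{2X-Y/2}.$$

All estimates below are uniform for $|x_1|\le N/2$ and $(X,Y)$ in a compact set.

Each sum over $j$ in the Newton system differs from the corresponding integral by at most the total variation of the summand plus the omitted tails. This gives

$$\Big(\frac m{r^2}+\frac{2\pi}{\sqrt H}+O(m^{-1})\Big)p_1+O(m^{-3/2})\,p'=\frac mr+O(1),$$

$$O(m^{-3/2})\,p_1+\Big(\frac{\pi}{2H^{3/2}}+O(m^{-2})\Big)p'=\frac{\pi}{\sqrt H}+O(m^{-1}).$$

The constraint $x_2\le N^2$ has slack at least $N^2/2$ and is absorbed in the error terms. Hence $p_1\sim r/(1+K)$, $p'\sim2H$ and $\lambda^2\sim m/(1+K)$.

By (5.1), an iteration increases $x_1$ by $O(m^{1/4})$. It moves $(X,Y)$ by $m^{-1/2}(V+o(1))$, where

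$$V=\Big(\frac{\epsilon}{\sqrt{1+K}}-\alpha,\ \ 2\epsilon\sqrt{1+K}-\frac{\epsilon^2K\,e^{-Y/2}}{2\pi(1+K)}\Big).$$

The field $V$ has a zero, at which $K=\epsilon^2/\alpha^2-1$. Its Jacobian with respect to $(K,Y)$ is triangular with negative determinant, and $K$ increases with $X$. So the zero is a saddle.

Center linear coordinates $(U_1,U_2)$ at the saddle, along the expanding and contracting eigenvectors respectively. Fix a small square $|U_1|,|U_2|\le\nu$. For large $m$, an iteration that starts in the square has three properties:

- It changes each coordinate by less than $\nu/4$.
- It increases $|U_1|$ if $|U_1|\ge\nu/2$.
- It decreases $|U_2|$ if $|U_2|\ge\nu/2$.

Start with $x_1=0$, $U_2=0$ and $U_1\in[-\nu,\nu]$. There is $T=\Omega(m^{3/4})$ such that $0\le x_1\le N/4$ during the first $T$ iterations, as long as the run remains in the square.

A run can leave the square only with $U_1>\nu$ or with $U_1<-\nu$. A run that leaves with $U_1>\nu$ had $U_1>-\nu/2$ at all earlier iterations, so nearby runs leave on the same side, and no later. The same is true for the other side. The starts that leave on the two sides within $T$ iterations thus form disjoint, relatively open subsets of $[-\nu,\nu]$, and each contains an endpoint.

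By connectedness, some run stays in the square for $T$ iterations. For this run $z^*-z^T\ge3N/4$, whereas $z^*-z^0=N+O(m^{3/4})$. Slacks are $O(m^2)$ on $P$ and $\Omega(m)$ at the start, and $(z^*-z^0)/r_0=O(m^{1/4})$. So $\Lambda=O(m)$. (Q.E.D.)

Finally, Theorem 3.2 depends on the constraints being linear. It does not follow from self-concordance of the barrier.

**Theorem 5.3** Fix $0<\epsilon\le\frac12$ and $\alpha>0$. Maximize $x_1$ subject to $x_2-x_1^2\ge0$ and $m-1$ copies of $1-x_2\ge0$, with one logarithm in $F$ for each constraint. For all large $m$, there is a nonempty open set of interior starts from which $q(x^k)$ converges to a value less than the optimal value $1$.

**Proof:** Let $W=m^2H/(2r^2)$ range over $\mathcal W=[\frac12,18/\epsilon^2]$, and let $x_2\le\frac12$. For fixed $m$ the linear constraints become negligible as $r\to0$. Uniformly in this region,

$$\frac{p'}{H}\to1,\qquad\frac{p_1}{r}\to\frac{W}{W+m},\qquad\lambda^2\to1+\frac{mW}{W+m}.$$

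Take $m$ large and then $r$ small. By (5.1),

$$\frac{r^+}{r}=(1-\theta)\big(1+O(1/m)\big)\le1-\frac\theta2,$$

and $W^+/W$ is as close as we wish to

$$f(W)=1+\frac{\epsilon}{\sqrt{1+W}}-\frac{\epsilon^2W}{2(1+W)}.$$

We have $\frac78\le f\le\frac32$, with $f>1$ for $W\le1$ and $f<1$ for $W\ge9/\epsilon^2$. So $W\mapsto Wf(W)$ maps $\mathcal W$ into its interior, and $W^+\in\mathcal W$.

Start with $|x_1|<\frac14$, with $W$ in the interior of $\mathcal W$, and with $r_0$ small. By induction, $W$ stays in $\mathcal W$, $r$ decays geometrically, $x_1$ moves by $O(r_0/\theta)$ in total, and $x_2$ stays below $\frac12$. Hence $x_1$ converges to a value less than $\frac12$. (Q.E.D.)

We have not treated the borderline $\gamma=0$. The main open question is the order of $C$. A bound polynomial in $m$ would give Algorithm 3.1, with its original parameters, an iteration count polynomial in $m$ and $L$ from every start with $\ln\Lambda=O(L)$.
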